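\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{Counting the ambiguities of weak phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 15B10, 14N20.}
\keywords{Real Hilbert frames, Phase retrieval, Weak phase retrieval, Ambiguity planes.}

\begin{abstract}
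The signals which a weak phase retrievable frame for $\RR^n$ fails to recover lie on finitely many planes, and each plane splits along a cut of the coordinates into two sets. We ask how many planes there can be, and show that there can be exponentially many. More precisely: (1) At most $2^{n-2}$ planes split along one cut, and this is best possible for every even $n$; (2) The frames with $2^{n-2}$ planes along one cut and no others can be classified, and they all come from unions of two orthonormal bases; (3) For even $n$, another union of two orthonormal bases has exactly one plane for each of the $2^{n-2}$ cuts into odd sets. We also show that it is NP-complete to decide whether a frame known to do weak phase retrieval fails phase retrieval.
\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}. The problem of recovering a vector from the absolute values of its frame coefficients was posed by Balan, Casazza and Edidin \cite{BCE}. Weak phase retrieval, defined in \cite{BCNT} and developed in \cite{BCGJT,ACRHD}, asks only that two vectors with the same measurements have the same signs, or opposite signs, wherever both are non-zero.

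Casazza and Akrami \cite{CA} described the pairs which such a frame can confuse. There is a partition of the coordinates so that on each part one vector vanishes, or is $a$ times the other, or is $1/a$ times the other. This describes one pair at a time. We ask how many essentially different confusions one frame can have, how many can share a partition, and how many partitions can occur together. We have not found these questions in the literature.

Confused pairs fill out planes, so it is the planes that we count. The standard examples consist of sign vectors and have $\binom n2$ planes. We will see that weak phase retrieval can be much further from phase retrieval than this. For even $n$ the largest number of planes with a common partition is exactly $2^{n-2}$, and one frame can also have $2^{n-2}$ planes with pairwise different partitions. In both cases $2n-1$ vectors are enough. For odd $n$ we determine the maximum for a common partition only within a factor of two. The maximum total number of planes lies between $2^{n-3}$ and $4^n$, and we do not determine its exponential rate.

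Sections 2 and 3 contain the background and the definition of ambiguity planes. The upper bounds are proved in Section 4, and the two constructions are given in Section 5. In Section 6 we show that detecting an ambiguity plane is NP-complete. In Section 7 we classify the extremal frames.

\section{Preliminaries}

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The canonical basis of $\RR^n$ is $\{e_j\}_{j=1}^n$, the coordinates of $x$ are $x(j)$, and $|x|=(|x(1)|,\dots,|x(n)|)$. For $S\subset[n]$ we let $P_S$ be the projection onto $\RR^S=\spn\{e_j\}_{j\in S}$ and put
\[ D_S=P_S-P_{S^c}.\]
Lines and planes are linear subspaces.

\begin{definition}
A {\bf frame} for $\RR^n$ is a finite spanning family $X=\{x_i\}_{i=1}^m$. It is {\bf full spark} if any $n$ of its members are independent. It {\bf confuses} $x$ and $y$ if $x\ne\pm y$ and
\[ |\ip{x}{x_i}|=|\ip{y}{x_i}|\quad\mbox{for all }i\in[m].\]
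It does {\bf phase retrieval} if it confuses no pair. It does {\bf weak phase retrieval} if, whenever it confuses $x$ and $y$, the products $x(j)y(j)$ are all $\ge0$ or all $\le0$.
\end{definition}

Nothing is lost by assuming that $X$ spans, since weak phase retrieval forces this \cite{ACRHD}. We use two known results.

\begin{theorem}[\cite{BCE}]\label{T:cp}
A family $\{x_i\}_{i=1}^m$ does phase retrieval in $\RR^k$ if and only if for each $I\subset[m]$ one of $\{x_i\}_{i\in I}$, $\{x_i\}_{i\in I^c}$ spans. In this case $m\ge2k-1$, and if $m=2k-1$ the family is full spark.
\end{theorem}

\begin{theorem}[{\cite[Theorems 3.7 and 3.8]{BCGJT}}]\label{T:min}
If $\{x_i\}_{i=1}^m$ does weak phase retrieval in $\RR^n$, then $m\ge2n-2$, and if $m=2n-2$ the family is full spark.
\end{theorem}

\begin{remark}\label{R:span}
The pairs which a family confuses depend only on the span of the quadratic forms $\ip{\cdot}{x_i}^2$. So if the family does phase retrieval in $\RR^k$, this span has dimension at least $2k-1$. Also, by Parseval's identity, deleting one vector from a union of two orthonormal bases does not change the confused pairs.
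\end{remark}

\section{Ambiguity Planes}

\begin{definition}
Non-zero vectors $u,v$ form a {\bf null pair} $(u,v)$ for the frame $X$ if $\ip{u}{x_i}\ip{v}{x_i}=0$ for all $i$. We then call $\spn\{u,v\}$ an {\bf ambiguity plane} of $X$.
\end{definition}

Since $X$ spans, the vectors in a null pair are independent. Clearly $X$ confuses $x$ and $y$ if and only if $(x+y,x-y)$ is a null pair. So every signal which is not recovered lies on an ambiguity plane. Conversely, $su+tv$ is confused with $su-tv$ whenever $st\neq0$. When we count null pairs ``up to scalars'', each vector may be rescaled separately.

\begin{lemma}\label{L:one}
If $(u,v)$ is a null pair for a frame, then up to scalars the only null pairs in $\spn\{u,v\}$ are $(u,v)$ and $(v,u)$.
\end{lemma}

\begin{proof}
Some frame vector is orthogonal to $v$ but not to $u$, and another is orthogonal to $u$ but not to $v$. So if $(su+tv,s'u+t'v)$ is a null pair, then $ss'=tt'=0$.
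\end{proof}

The following is a restatement of the classification in \cite{CA}. Its first half is in \cite[Corollary 3.5]{BCGJT} and \cite{ACRHD}. We include the short proof.

\begin{theorem}\label{T:crit}
A frame does weak phase retrieval if and only if $|u|=|v|$ for every null pair of unit vectors.
\end{theorem}

\begin{proof}
Assume weak phase retrieval and let $(u,v)$ be a null pair of unit vectors. Since $u+v$ and $u-v$ are confused, the numbers $u(j)^2-v(j)^2$ are all $\ge0$ or all $\le0$. Their sum is zero, so they vanish.

Conversely, any confused pair is $x=su+tv$, $y=su-tv$ for a null pair of unit vectors. If $|u|=|v|$, then $x(j)y(j)=(s^2-t^2)u(j)^2$ for all $j$.
\end{proof}

\begin{definition}
A {\bf cut} is a partition $\{S,S^c\}$ of $[n]$ into two non-empty sets. An ambiguity plane {\bf splits along} this cut if it contains a null pair $(u,D_Su)$. It has {\bf full support} if it lies in no coordinate hyperplane.
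\end{definition}

Suppose that $X$ does weak phase retrieval and that $(u,v)$ is a null pair of unit vectors. By Theorem \ref{T:crit}, $a=u+v$ and $b=u-v$ are disjointly supported. By Lemma \ref{L:one}, their plane splits along exactly those cuts which separate $\supp a$ from $\supp b$. There is at least one such cut, and only one if the plane has full support. The confused pairs in the plane are
\[ x=sa+tb,\qquad y=\pm(ta+sb),\qquad s\ne\pm t.\]
So the partition which \cite{CA} attaches to these pairs consists of $\supp a$, $\supp b$ and the remaining coordinates.

\begin{example}\label{E:cube}
Let $X=\{-1,1\}^n$. Then $(u,v)$ is a null pair exactly when $uv^T+vu^T$ is a non-zero diagonal matrix of trace zero. As its rank is at most two, this means that $\{u,v\}=\{e_j+e_l,e_j-e_l\}$ up to scalars, for some $j\neq l$. So $X$ does weak phase retrieval and its ambiguity planes are the $\binom n2$ coordinate planes. For $n=2,3$ these are, up to signs and repetitions, the examples in \cite{CA}. See \cite{KL} for the role of such ambiguities in random sign measurements.
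\end{example}

\section{At Most $2^{n-2}$ Planes Share a Cut}

Both bounds in this section are of B\'ezout type. Our equations factor, so induction is all that is needed.

\begin{proposition}\label{P:total}
A weak phase retrievable frame for $\RR^n$ has at most $\frac12\binom{2n-2}{n-1}$ ambiguity planes.
\end{proposition}

\begin{proof}
Fix $u\ne0$. The vectors $v$ for which $(u,v)$ is a null pair, together with $0$, form a subspace. By Theorem \ref{T:crit} it has finitely many unit vectors, so its dimension is at most one. (This observation is from \cite{BCGJT}.)

We claim that if $E,F$ are subspaces of dimensions $p,q\ge1$, then up to scalars $E\times F$ contains at most $\binom{p+q-2}{p-1}$ null pairs. We have just proved this when $p=1$ or $q=1$. Otherwise, by the same observation, not all pairs of non-zero vectors in $E\times F$ are null, so some $x_i$ is orthogonal to neither $E$ nor $F$. Each null pair in $E\times F$ lies in $(E\cap x_i^\perp)\times F$ or in $E\times(F\cap x_i^\perp)$, and the claim follows by induction from Pascal's rule. Take $E=F=\RR^n$ and note that each plane is counted twice.
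\end{proof}

\begin{lemma}\label{L:lines}
Let $L$ be a real vector space of dimension $d\ge1$. Let $\mathcal F$ be a family of quadratic forms on $L$, each a product of two linear functionals. Assume that there are only finitely many lines on which all members of $\mathcal F$ vanish. Then there are at most $2^{d-1}$ such lines. If there are exactly $2^{d-1}$, then:
\begin{enumerate}
\item If $0\ne fg\in\mathcal F$, none of the lines lies in $\ker f\cap\ker g$.
\item The lines span $L$.
\item The quadratic forms vanishing on all the lines form a space of dimension at most $d-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=1$ being trivial. If $d\ge2$, then $\mathcal F$ has a non-zero member. Let $fg$ be any such member. Each line lies in $\ker f$ or in $\ker g$, and by induction each of these hyperplanes contains at most $2^{d-2}$ of the lines. This proves the bound.

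In case of equality, each hyperplane contains exactly $2^{d-2}$ lines and no line lies in both, which is (1). So the hyperplanes are different, and by induction each is spanned by its lines. This gives (2). For (3), restrict the forms vanishing on all the lines to $\ker f$. By induction the image has dimension at most $d-2$. A form which restricts to zero is $fh$ for a linear functional $h$. By (1), $h$ vanishes on the lines in $\ker g$, and so it is a multiple of $g$.
\end{proof}

\begin{theorem}\label{T:cut}
If $X$ does weak phase retrieval in $\RR^n$, then at most $2^{n-2}$ ambiguity planes split along a given cut $\{S,S^c\}$. If there are exactly $2^{n-2}$, the forms
\[ q_i(u)=\ip{u}{x_i}\ip{D_Su}{x_i},\qquad i\in[m],\]
span a space of dimension at most $n-1$.
\end{theorem}

\begin{proof}
A vector $u\ne0$ is a common zero of the $q_i$ if and only if $(u,D_Su)$ is a null pair. By Lemma \ref{L:one}, the map $\RR u\mapsto\spn\{u,D_Su\}$ is two-to-one from the lines of common zeros onto the planes which split along the cut. These are finite in number by Proposition \ref{P:total}, so Lemma \ref{L:lines} applies.
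\end{proof}

\section{Frames with Exponentially Many Ambiguity Planes}

It is easy to give a frame many null pairs. The difficulty is to remove all those with $|u|\ne|v|$ while keeping the others, since a generic additional vector removes every isolated null pair. We use unions of two orthonormal bases, where a parity argument protects the pairs we want. Such unions are classical in algebraic geometry under the name of self-associated sets; see \cite{EP}.

Given $2n$ vectors $\{x_i^+,x_i^-\}_{i=1}^n$ and $\epsilon\in\{-1,1\}^n$, we call $X_\epsilon=\{x_i^{\epsilon_i}\}_{i=1}^n$ a {\bf transversal}.

\begin{lemma}\label{L:pair}
Let $n$ be even and let $X=\{x_i^\pm\}_{i=1}^n\subset\RR^n$ satisfy:
\begin{enumerate}
\item[(a)] Any $n$ members of $X$ which are not a transversal form a basis.
\item[(b)] There is a sign $\delta$ so that $X_\epsilon$ is dependent whenever $\prod_i\epsilon_i=\delta$.
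\end{enumerate}
Then no non-zero vector is orthogonal to more than $n$ members of $X$. For $\prod_i\epsilon_i=\delta$ the space $X_\epsilon^\perp$ is a line $\RR u_\epsilon$, and up to scalars the null pairs are exactly the pairs $(u_\epsilon,u_{-\epsilon})$. There are exactly $2^{n-2}$ ambiguity planes.
\end{lemma}

\begin{proof}
Any $n+1$ members include both $x_i^+$ and $x_i^-$ for some $i$. So they include $n$ members which are not a transversal, and they span. This is the first assertion.

Any $n-1$ members of a transversal are independent, since adding the partner of one of them gives a basis. So a dependent transversal spans a hyperplane, and so do any $n-1$ of its members. No further member of $X$ lies in this hyperplane. Hence changing one sign turns a dependent transversal into a basis, and the transversals in (b) are the only dependent sets of $n$ members.

If $(u,v)$ is a null pair, then $u^\perp$ and $v^\perp$ cover all $2n$ members, and each contains at most $n$. So they contain complementary dependent sets $X_\epsilon$ and $X_{-\epsilon}$. Conversely, as $n$ is even, $\epsilon$ and $-\epsilon$ have the same product, so each $(u_\epsilon,u_{-\epsilon})$ is a null pair. The $2^{n-1}$ lines $\RR u_\epsilon$ are distinct by the first assertion, and Lemma \ref{L:one} gives the count.
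\end{proof}

Our first frame is obtained by turning the canonical basis through $45^\circ$ in both directions. We write $J_{S,T}$ for the submatrix of $J$ with rows in $S$ and columns in $T$. We will need the matrix
\[ C=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad C^T=-C,\quad C^TC=3\,\Id.\]

\begin{lemma}\label{L:J}
For even $n$ there is an orthogonal skew-symmetric $n\times n$ matrix $J$ with $\det J_{S,T}\ne0$ whenever $|S|=|T|$ and $S\ne T$.
\end{lemma}

\begin{proof}
First fix $S$ and $T$. The sets $S\cap T$ and $(S\cup T)^c$ have sizes of the same parity. We construct a block diagonal $J$ with $\det J_{S,T}\neq0$.

\smallskip
\noindent{\bf Case 1}: The sizes are even. Divide each of these two sets into pairs, and match $S\setminus T$ with $T\setminus S$. On every pair use the block $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $\det J_{S,T}=\pm1$.

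\smallskip
\noindent{\bf Case 2}: The sizes are odd. Choose $i\in S\setminus T$, $j\in T\setminus S$, $c\in S\cap T$ and $d\notin S\cup T$. Use the block $C/\sqrt3$ on $\{i,j,c,d\}$ and treat the other indices as in Case 1. Since $J_{cc}=0$, we get $\det J_{S,T}=\pm J_{ic}J_{cj}=\pm\frac13$.

\smallskip
Now fix one orthogonal skew-symmetric $J_0$. Every other is $QJ_0Q^T$ with $Q\in O(n)$. Changing the sign of a row of $Q$ changes only the signs of the minors of $QJ_0Q^T$. So the polynomial $Q\mapsto\det(QJ_0Q^T)_{S,T}$ is not identically zero on $SO(n)$. As $SO(n)$ is a connected real analytic manifold, it is non-zero almost everywhere there. Hence almost every $Q$ works for all $S,T$ at once.
\end{proof}

\begin{theorem}\label{T:odd}
Let $J$ be as in Lemma \ref{L:J} and put
\[ x_i^\pm=\tfrac1{\sqrt2}(e_i\pm Je_i),\qquad i\in[n].\]
This union of two orthonormal bases does weak phase retrieval. It has exactly $2^{n-2}$ ambiguity planes. They have full support, and exactly one splits along each cut of $[n]$ into two sets of odd size.
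\end{theorem}

\begin{proof}
Since $J^2=-\Id$, the operator $R=(\Id+J)/\sqrt2$ is orthogonal, with $Rx_i^-=e_i$ and $Rx_i^+=Je_i$. So $\{x_i^+\}$ and $\{x_i^-\}$ are orthonormal bases. Any $n$ members of the frame can be written as
\[ \{x_i^+\}_{i\in T}\cup\{x_i^-\}_{i\notin S},\qquad |S|=|T|.\]
Applying $R$, we see that they form a basis if and only if $\det J_{S,T}\ne0$. They are a transversal if and only if $S=T$. A skew-symmetric matrix of odd size is singular, so Lemma \ref{L:pair} applies with $\delta=-1$, and there are $2^{n-2}$ planes.

Let $|S|$ be odd and choose $0\ne a\in\RR^S$ with $P_SJa=0$. Then $b=Ja\in\RR^{S^c}$. Put $u=a+b$ and $v=a-b=D_Su$, so that $Ju=-v$ and $Jv=u$. From $\sqrt2\ip{w}{x_i^\pm}=(w\mp Jw)(i)$ we get
\begin{align*}
\ip{u}{x_i^+}&=\sqrt2\,a(i),& \ip{v}{x_i^+}&=-\sqrt2\,b(i),\\
\ip{u}{x_i^-}&=\sqrt2\,b(i),& \ip{v}{x_i^-}&=\sqrt2\,a(i).
\end{align*}
So $(u,v)$ is a null pair. Since $u$ is orthogonal to at most $n$ frame vectors, $\supp a=S$ and $\supp b=S^c$. Thus the $2^{n-2}$ cuts into odd sets give distinct planes of full support, and these must be all the planes. Weak phase retrieval follows from Lemma \ref{L:one} and Theorem \ref{T:crit}.
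\end{proof}

There are only $2^{n-1}-1$ cuts, so this frame uses more than half of them.

\begin{example}
All non-principal minors of $C$ are non-zero. So the eight columns of $\sqrt3\,\Id\pm C$ do weak phase retrieval in $\RR^4$, and their ambiguity planes are the four planes $\spn\{e_j,Ce_j\}$.
\end{example}

In our second frame all the planes have the same partition.

\begin{definition}
Let $n=2k$ and $U,V\in SO(k)$. Let $\{\alpha_i\}_{i=1}^{n}$ and $\{\beta_i\}_{i=1}^{n}$ be the rows of $\left[\begin{smallmatrix}\Id\\U\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}\Id\\V\end{smallmatrix}\right]$. We write $X(U,V)$ for the frame
\[ x_i^\pm=\tfrac1{\sqrt2}(\alpha_i,\pm\beta_i)\in\RR^k\oplus\RR^k,\qquad i\in[n].\]
The pair $(U,V)$ is {\bf regular} if $X(U,V)$ satisfies (a) of Lemma \ref{L:pair}.
\end{definition}

The vectors with $i\le k$ form an orthonormal basis, and so do those with $i>k$.

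\begin{lemma}\label{L:reg}
Almost every $(U,V)\in SO(k)\times SO(k)$ is regular.
\end{lemma}

\begin{proof}
Fix $n$ members which are not a transversal. Let $I_0,I_1,I_2$ be the sets of indices $i$ for which none, one or both of $x_i^\pm$ were chosen, and for $i\in I_1$ let $\epsilon_i$ be the chosen sign. Then $|I_0|=|I_2|\ge1$ and $|I_1|$ is even. The determinant of the chosen vectors is a polynomial in the entries of $U$ and $V$. As $SO(k)$ is connected and Zariski dense in $SO(k,\CC)$, it is enough to make it non-zero for some $U,V\in SO(k,\CC)$.

Let $E,F\subset\CC^{2k}$ be the graphs of $U$ and $V$. The determinant is non-zero if and only if the system
\begin{equation}\label{E:sys}
y\in E,\quad z\in F,\quad y(i)=z(i)=0\ \ (i\in I_2),\quad y(i)+\epsilon_iz(i)=0\ \ (i\in I_1)
\end{equation}
has only the zero solution. This is a Zariski open condition on $(E,F)$.

Let $\mathcal G$ be the variety of $k$-dimensional subspaces of $\CC^{2k}$ on which the form $\sum_{i\le k}w(i)^2-\sum_{i>k}w(i)^2$ vanishes. It has two disjoint irreducible components, and every reflection of the form interchanges them (see \cite[Chapter 6, \S1]{GH}). The graphs of the matrices in $SO(k,\CC)$ form a non-empty irreducible open subset of $\mathcal G$, so they are dense in one component $\mathcal G_0$. It therefore suffices to find any $E,F\in\mathcal G_0$ for which \eqref{E:sys} has only the zero solution. In fact $E,F\in\mathcal G$ will do. Indeed, changing the sign of a coordinate in $I_0$, in $E$ alone or in $F$ alone, changes the component and does not affect the equations.

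Multiplying the last $k$ coordinates by $\sqrt{-1}$ does not affect the equations either, so we may take the form to be $\sum_iw(i)^2$. Match $I_2$ with $I_0$ and divide $I_1$ into pairs. Each of the resulting $k$ pairs $(i,j)$ gives one basis vector of $E$ and one of $F$. If $i\in I_2$ and $j\in I_0$, use $e_i+\sqrt{-1}\,e_j$ for both spaces. Then \eqref{E:sys} forces both coefficients to vanish. If $i,j\in I_1$, use $e_i+\sqrt{-1}\,e_j$ for $E$ and $\epsilon_ie_i-\sqrt{-1}\,\epsilon_je_j$ for $F$. The coefficients $s,t$ of these vectors must satisfy $s+t=s-t=0$. So $y=z=0$.
\end{proof}

\begin{theorem}\label{T:same}
If $n=2k$ and $(U,V)$ is regular, then $X(U,V)$ does weak phase retrieval and has exactly $2^{n-2}$ ambiguity planes. They have full support and all split along the cut $\{[k],[k]^c\}$. In particular, Theorem \ref{T:cut} is best possible for every even $n$.
\end{theorem}

\begin{proof}
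Given $\epsilon$, let $\Delta_1$ and $\Delta_2$ be the diagonal matrices formed from its first and last $k$ entries. A vector $(a,b)$ is orthogonal to $X_\epsilon$ if and only if $a+\Delta_1b=0$ and $Ua+\Delta_2Vb=0$. That is,
\[ b=-\Delta_1a\quad\mbox{and}\quad Qa=a,\qquad\mbox{where }Q=U^T\Delta_2V\Delta_1.\]
The matrix $Q$ is orthogonal with determinant $\prod_i\epsilon_i$, and
\[ \det(Q-\Id)=\det Q\,\det(\Id-Q^T)=(-1)^k\det Q\,\det(Q-\Id).\]
So $Q$ has a non-zero fixed vector when $\prod_i\epsilon_i=(-1)^{k-1}$, and Lemma \ref{L:pair} applies. The operator $D_{[k]}$ interchanges $x_i^+$ and $x_i^-$, so $u_{-\epsilon}$ is a multiple of $D_{[k]}u_\epsilon$. Hence all planes split along the cut, and Theorem \ref{T:crit} gives weak phase retrieval.

Finally, if $u_\epsilon=(a,b)$ had a zero coordinate, then $a(j)=b(j)=0$ for some $j\le k$. So $u_\epsilon$ would be orthogonal to both of $x_j^\pm$, and hence to $n+1$ frame vectors, which is impossible.
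\end{proof}

\begin{remark}
By Remark \ref{R:span}, any one vector may be deleted from the frames in Theorems \ref{T:odd} and \ref{T:same}. Also, since their planes have full support, their projections onto every proper coordinate subspace do phase retrieval. So this property, which is studied in \cite[Section 6]{CA}, does not prevent exponentially many ambiguities.
\end{remark}

\begin{corollary}
Let $M(n)$ be the largest number of ambiguity planes along one cut, and $N(n)$ the largest total number of ambiguity planes, for a weak phase retrievable frame in $\RR^n$. Then $M(n)=2^{n-2}$ for even $n$, and $2^{n-3}\le M(n)\le2^{n-2}$ for odd $n$. Moreover,
\[ M(n)\le N(n)\le\frac12\binom{2n-2}{n-1}.\]
\end{corollary}

\begin{proof}
Only the lower bound for odd $n$ remains. Let $\{x_i\}$ be the frame of Theorem \ref{T:same} in $\RR^{n-1}$, and take $e_n$ together with all the vectors $(x_i,0)$ and $(x_i,1)$. A null pair $((u,s),(v,t))$ for this frame satisfies $st=0$, $\ip{u}{x_i}\ip{v}{x_i}=0$ and $\ip{tu+sv}{x_i}=0$ for all $i$. So $tu+sv=0$. If $s\ne0$ then $t=0$ and $v=0$, which is impossible. So $s=0$, and likewise $t=0$. Hence the new frame has the same null pairs as the old one.
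\end{proof}

\section{Detecting an Ambiguity Plane is NP-Complete}

Fickus, Mixon, Nelson and Wang \cite{FMNW} showed that reconstructing a signal from very few intensities is NP-hard. Our problem concerns the frame itself. We use the NP-complete problem {\sc Partition} \cite{Karp}: given $w\in\mathbb Z^k$, decide whether $\ip{w}{\epsilon}=0$ for some $\epsilon\in\{-1,1\}^k$.

\begin{theorem}
From $w\in\mathbb Z^k$ one can construct in polynomial time an integer frame for $\RR^{2k}$ which does weak phase retrieval, and whose ambiguity planes correspond bijectively to the pairs $\pm\epsilon\in\{-1,1\}^k$ with $\ip{w}{\epsilon}=0$. So it is NP-complete to decide whether an integer frame fails phase retrieval, even when it is promised to do weak phase retrieval.
\end{theorem}

\begin{proof}
Let $Y\subset\RR^k\oplus\RR^k$ consist of $(w,w)$, the canonical basis, and for all $i<j$ the vectors
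\[ (e_i+e_j,0),\quad(0,e_i+e_j),\quad(e_i+e_j,e_i-e_j),\quad(e_i-e_j,e_i+e_j).\]
Let $(u,v)$ be a null pair for $Y$. A quadratic form on $\RR^k$ which vanishes at all $e_i$ and $e_i+e_j$ is zero. So in each of the two summands, one of $u,v$ has zero component. After interchanging them if necessary, $u=(a,0)$ and $v=(0,b)$. The last two types of vectors give
\[ (a(i)+a(j))(b(i)-b(j))=0=(a(i)-a(j))(b(i)+b(j)).\]
Equivalently, $a(i)b(j)=a(j)b(i)$ and $a(i)b(i)=a(j)b(j)$. So $b$ is a multiple of $a$, and all the $|a(i)|$ are equal. Taking $(w,w)$ into account, the null pairs of $Y$ are, up to order and scalars, exactly the pairs $((\epsilon,0),(0,\epsilon))$ with $\ip{w}{\epsilon}=0$.

Let $H(a,b)=(a+b,a-b)$. As $H/\sqrt2$ is orthogonal, the null pairs of $HY$ are the pairs $((\epsilon,\epsilon),(\epsilon,-\epsilon))$ with $\ip{w}{\epsilon}=0$. By Theorem \ref{T:crit}, $HY$ does weak phase retrieval for every $w$. Membership in NP follows from Theorem \ref{T:cp}.
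\end{proof}

\section{Classifying the Extremal Frames}

We now show that the construction in Theorem \ref{T:same} is the only one possible. No assumption is made on the number of frame vectors. Step 3 of the proof is a form of Castelnuovo's lemma on points lying on a rational normal curve \cite[Chapter 4, \S3]{GH}, and we prove it directly.

\begin{theorem}\label{T:class}
Let $n\ge3$, let $1\le k<n$ and let $X=\{x_i\}_{i=1}^m$ be a frame of non-zero vectors in $\RR^n$. The following are equivalent:
\begin{enumerate}
\item The frame $X$ does weak phase retrieval and has exactly $2^{n-2}$ ambiguity planes, all of which split along $\{[k],[k]^c\}$.
\item We have $n=2k$, and there are a regular pair $(U,V)$ and an invertible operator $G=G_1\oplus G_2$ on $\RR^k\oplus\RR^k$ so that, up to scalars and repetitions, $\{Gx_i\}_{i=1}^m$ is $X(U,V)$ with at most one vector deleted.
\end{enumerate}
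\end{theorem}

\begin{proof}
Write $D=D_{[k]}$. By Lemma \ref{L:one} and Theorem \ref{T:crit}, (1) says that there are $2^{n-2}$ planes and that all null pairs are of the form $(u,Du)$ up to scalars. This is preserved by invertible block diagonal operators, since they and their transposes commute with $D$.

\smallskip
$(2)\Rightarrow(1)$: This now follows from Theorem \ref{T:same} and Remark \ref{R:span}.

\smallskip
$(1)\Rightarrow(2)$: Write $x_i=(\alpha_i,\beta_i)\in\RR^k\oplus\RR^{n-k}$, and write $\alpha_i^2$, $\beta_i^2$ for the forms $\ip{\cdot}{\alpha_i}^2$, $\ip{\cdot}{\beta_i}^2$. The forms of Theorem \ref{T:cut} are $q_i(a,b)=\alpha_i^2(a)-\beta_i^2(b)$.

\smallskip
\noindent{\bf Step 1}: {\it The two halves satisfy the same relations.} No ambiguity plane lies in one of the two summands, since it would not split along the cut. So $\{\alpha_i\}$ and $\{\beta_i\}$ do phase retrieval. By Remark \ref{R:span} and Theorem \ref{T:cut},
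\[ 2k-1\le\dim\spn\{\alpha_i^2\}\le\dim\spn\{q_i\}\le n-1,\]
and the same holds for the $\beta_i$ with $n-k$ in place of $k$. Hence $n=2k$, $k\ge2$, and the spans of $\{q_i\}$, $\{\alpha_i^2\}$ and $\{\beta_i^2\}$ all have dimension $2k-1$. It follows that these three families satisfy the same linear relations.

In particular no $\alpha_i$ is zero, and $\alpha_j=s\alpha_i$ implies $\beta_j=\pm s\beta_i$. Renumber so that $\alpha_1,\dots,\alpha_r$ represent the distinct lines $\RR\alpha_i$. Then every frame vector is a multiple of some $(\alpha_i,\pm\beta_i)$ with $i\le r$.

There are at least $2n-1$ distinct lines $\RR x_i$. Otherwise, by Theorem \ref{T:min}, removing repeated lines would leave a full spark frame of $2n-2$ vectors. Each division of it into two sets of $n-1$ vectors gives a different ambiguity plane, while $\frac12\binom{2n-2}{n-1}>2^{n-2}$ for $n\ge3$. Therefore $r\ge2k$.

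\smallskip
\noindent{\bf Step 2}: {\it A non-trivial relation $\sum_{i\le r}c_i\alpha_i^2=0$ has at least $2k$ non-zero terms.} We may assume that its support $K$ is minimal. Then $s=|K|\ge3$. Any $s-1$ of the squares indexed by $K$ are independent, so they extend to a basis of $\spn\{\alpha_i^2\}$ consisting of $2k-1$ of the squares. The corresponding vectors do phase retrieval, and so they are full spark. Hence $\{\alpha_i\}_{i\in K}$ has rank $\rho\ge\min\{k,s-1\}$.

On the other hand, the non-degenerate form $\sum_{i\in K}c_iw(i)^2$ vanishes on the $\rho$-dimensional space $\{(\ip{a}{\alpha_i})_{i\in K}:a\in\RR^k\}$. So $\rho\le s/2<s-1$, and thus $k\le s/2$.

In particular, any $2k-1$ of $q_1,\dots,q_r$ span all the $q_i$, and any $k$ of $\alpha_1,\dots,\alpha_r$ are independent. The same is true of $\beta_1,\dots,\beta_r$.

\smallskip
\noindent{\bf Step 3}: {\it We have $r=2k$.} Suppose $r\ge2k+1$. The relations among $\alpha_1^2,\dots,\alpha_{2k+1}^2$ form a two-dimensional subspace of $\RR^{2k+1}$, in which every non-zero vector has at most one zero entry. So this subspace has a basis $c,c'$ with all $c_i\ne0$, and the numbers $t_i=c_i'/c_i$ are distinct. Let $T$ be the diagonal matrix with entries $t_i$, and let
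\[ E=\{(\ip{a}{\alpha_i})_{i=1}^{2k+1}:a\in\RR^k\},\qquad\dim E=k.\]
Polarizing the two relations gives
\begin{equation}\label{E:pol}
\sum_ic_iy(i)z(i)=0=\sum_ic_it_iy(i)z(i)\qquad\mbox{for all }y,z\in E.
\end{equation}
So $E+TE$ is orthogonal to $E$ for a non-degenerate form on $\RR^{2k+1}$, and $\dim(E+TE)\le k+1$. Hence $Ty\in E$ is at most one linear condition on $y\in E$. Imposing in turn $Tg\in E$, $T^2g\in E$, \dots, $T^{k-1}g\in E$, we find a non-zero $g\in E$ satisfying all of these. By \eqref{E:pol},
\[ \sum_{i=1}^{2k+1}c_i\,g(i)^2\,t_i^{\,j}=0\qquad\mbox{for }0\le j\le2k-1.\]
This is a Vandermonde system in the unknowns $c_ig(i)^2$. Its solutions are the multiples of one vector with no zero entries.

The $\beta_i^2$ satisfy the same relations, so the same argument gives a vector $h$ for them. After rescaling $h$ we have $|h|=|g|$. Since $k\ge2$, for each $\tau\in\RR$ there are $a_\tau,b_\tau\in\RR^k$ with
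\[ \ip{a_\tau}{\alpha_i}=(t_i+\tau)g(i),\qquad\ip{b_\tau}{\beta_i}=(t_i+\tau)h(i),\qquad i\le2k+1.\]
Then $(a_\tau,b_\tau)$ is a zero of $q_1,\dots,q_{2k+1}$, and hence of every $q_i$. No two of these vectors are proportional. So there are infinitely many ambiguity planes, a contradiction.

\smallskip
\noindent{\bf Step 4}: {\it The normal form.} There is now a relation $\sum_{i=1}^{2k}c_i\alpha_i^2=0$ with all $c_i\ne0$. Rescaling the vectors $x_i$, we may assume $c_i=\pm1$. The form $\sum_ic_iw(i)^2$ vanishes on a $k$-dimensional subspace of $\RR^{2k}$, so each sign occurs $k$ times. After renumbering,
\[ \sum_{i\le k}\alpha_i\alpha_i^T=\sum_{k<i\le2k}\alpha_i\alpha_i^T,\qquad\sum_{i\le k}\beta_i\beta_i^T=\sum_{k<i\le2k}\beta_i\beta_i^T.\]
Define $G_1,G_2$ by $G_1\alpha_i=G_2\beta_i=e_i$ for $i\le k$. Then $\{G_1\alpha_i\}_{i=k+1}^{2k}$ and $\{G_2\beta_i\}_{i=k+1}^{2k}$ are the rows of orthogonal matrices $U$ and $V$. Changing the sign of a row of $U$ or $V$ does not change the set of lines $\RR(G_1\alpha_i,\pm G_2\beta_i)$, so we may take $U,V\in SO(k)$. By Step 1, up to scalars and repetitions, $\{Gx_i\}$ consists of at least $2n-1$ members of $X(U,V)$. By Remark \ref{R:span}, $X(U,V)$ satisfies (1).

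\smallskip
\noindent{\bf Step 5}: {\it The pair $(U,V)$ is regular.} Suppose that some $n$ members of $X(U,V)$, including both $x_j^+$ and $x_j^-$, are dependent. Let $u\ne0$ be orthogonal to them. Let $A$ and $B$ be the sets of these members which lie in the first and in the second orthonormal basis. There is a non-zero $v\in\spn A\cap\spn B$, and it is orthogonal to the other $n$ members. So $(u,v)$ is a null pair, and $v$ is a multiple of $Du$. Thus $\RR u$ is one of the $2^{n-1}$ lines of common zeros of the forms $\ip{\cdot}{x_i^+}\ip{\cdot}{x_i^-}$. Both factors of the $j$-th form vanish on it, contradicting (1) of Lemma \ref{L:lines}.
\end{proof}

\begin{remark}
The assumption in Theorem \ref{T:class} that there are no other planes cannot be dropped. By Example \ref{E:cube}, the sign vectors in $\RR^4$ have $2^{4-2}=4$ planes along the cut $\{\{1,2\},\{3,4\}\}$. They have six planes in all, so they do not come from a regular pair.
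\end{remark}

\end{document}
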